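# The Stability–Estimation Frontier in Sparse Portfolios

Claude

*Autonomous unpublished manuscript*

**Abstract**

A sparse portfolio that is re-estimated on a rolling window keeps changing the assets it holds. We determine how much of this rotation is unavoidable in the worst case over i.i.d. Gaussian markets with maximal Sharpe ratio at most one. The investor holds at most $k$ of $N\ge 2k$ assets, remembers $T$ returns, and may randomize. Let $d=k\log(eN/k)$, and let her expected Sharpe-ratio loss against the best $k$-asset portfolio be at most $\varepsilon$, where $\varepsilon$ lies between a large multiple of $\sqrt{d/T}$ and a small constant. Among rules based on window means and covariances, the least Jaccard distance between consecutive holdings is of order $d/(\varepsilon T)$. Among all rules it is of order $T^{-1}\min\{1,d/(\varepsilon\sqrt T)\}$. Vanishing loss is attainable if and only if $d\ll T$, whereas vanishing loss with holdings that agree across disjoint windows is attainable if and only if $d\ll\sqrt T$. The lower bounds hold in exactly priced markets with $O(d)$ factors, unit idiosyncratic variance and bounded loadings.

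Keywords: Sparse portfolios; selection instability; rolling windows; estimation risk; minimax lower bounds; replicability.

JEL classification: G11, C13, C44, C58.

## 1 Introduction

An investor who selects $k$ assets from a large universe wants the selection to perform well. She also wants it to survive the arrival of one more observation, and ideally to be confirmed by an entirely new sample. This paper asks: *how stable can the holdings of a nearly optimal sparse portfolio be?*

The question comes from Chen, Deng, Quaini and Yuan (2026), henceforth CDQY. Their Theorem 1 bounds the estimation loss of the cardinality-constrained mean–variance portfolio by $O_p(\sqrt{k\log N/T})$, for any invertible covariance matrix. Their empirical study then uses *selection instability*, the Jaccard distance between consecutive supports, as a proxy for selection risk. No theorem connects the two quantities. In particular, their analysis leaves open whether a better rule could keep the loss guarantee and remove the instability. We show that no rule with finite memory can, and we identify the tradeoff up to numerical constants.

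**Preview of results.** Consider i.i.d. Gaussian markets with maximal Sharpe ratio at most one and $N\ge2k$. Write $d=k\log(eN/k)$, and fix a loss tolerance $\varepsilon$ with $C_0\sqrt{d/T}\le\varepsilon\le c_0$. Among rules whose worst-case loss is at most $\varepsilon$, the least worst-case Jaccard distance has the following order.

| Rules | Holdings compared | Least distance |
|---|---|---|
| Based on window moments | Consecutive dates | $d/(\varepsilon T)$ |
| All rules with memory $T$ | Consecutive dates | $T^{-1}\min\{1,\ d/(\varepsilon\sqrt T)\}$ |
| All rules with memory $T$ | Disjoint windows | $\min\{1,\ d/(\varepsilon\sqrt T)\}$ |

The first row supports the diagnostic of CDQY in a minimax sense. A moment-based rule that attains the optimal loss $\sqrt{d/T}$ must have instability of at least that same order. The last row gives a second limit on portfolio complexity. Performance can be learned when $k\log(eN/k)\ll T$, but reproducible holdings require $k\log(eN/k)\ll\sqrt T$.

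The main difficulty is that the Jaccard distance is forgiving, since replacing one asset costs only about $2/k$. For uncorrelated assets, revising a few positions at a time beats the first row by a factor of order $\sqrt k$. We construct a factor market in which gradual revision does not help. Its nearly optimal portfolios form separated clusters, and moving between clusters requires replacing a fixed fraction of the holdings.

The work closest to ours is in statistics and learning theory. Xu et al. (2012) show that sparse algorithms are not uniformly stable. A recent preprint (arXiv:2612.31638) limits the stability of feature selection by aggregating testing bounds for individual features. Here the only requirement on a rule is the performance of its whole portfolio, and the sharp rate comes from interactions among assets.

Replicable learning (Impagliazzo et al., 2022) asks that two independent samples give *identical* outputs. Bun et al. (2023) show that this can square the sample size, up to logarithms, and Hopkins et al. (2024) connect it to isoperimetry. Such lower bounds do not apply to approximate agreement, which can be much cheaper (Hopkins et al., 2025). We show that for sparse portfolios, agreement on most holdings is in the worst case as costly as agreement on all of them. Our bounds have the exact dependence on $N$ and $k$, and they also cover overlapping windows.

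Several tools are borrowed. The rule that attains the frontier is the exponential mechanism of McSherry and Talwar (2007), with a perturbation held fixed over time as in Kalai and Vempala (2005). The divergence identity in the lower bounds is a form of the fingerprinting method of Bun et al. (2014). The volume argument follows Hopkins et al. (2024). The market uses the expander codes of Sipser and Spielman (1996). The clustering of their approximate codewords is known (see Anshu et al., 2023), as is the use of such gaps against stable algorithms (Gamarnik, 2021).

Section 2 sets up the problem and Section 3 states the frontier. Section 4 describes the optimal rule and the least favorable market. Section 5 concludes, and the appendices contain notation and proofs.

## 2 Framework and Rolling Portfolio Rules

### 2.1 Framework

Excess returns $r_1,r_2,\ldots\in\mathbb R^N$ are independent $\mathcal N(\mu,\Sigma)$ vectors, with $\Sigma$ positive definite. Following CDQY, define
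$$\theta(w)=\frac{w^\top\mu}{\sqrt{w^\top\Sigma w}},\qquad \theta_A=\max_{\operatorname{supp}(w)\subset A}\theta(w),\qquad \theta_k^*=\max_{|A|\le k}\theta_A,\qquad \theta^*=\theta_{[N]},$$
with $\theta(0)=0$. Let $\mathcal P$ be the class of all such markets with $\theta^*\le1$. Throughout,
$$N\ge 2k,\qquad d:=k\log(eN/k).$$

### 2.2 Rolling Portfolio Rules

A *rule with memory $T$* chooses, at each date $t\ge T$, a portfolio
$$w_t=\Phi_t(r_{t-T+1},\ldots,r_t;\xi),\qquad \|w_t\|_0\le k .$$
The maps $\Phi_t$ are measurable and may depend on the date. The random seed $\xi$ is independent of returns and is shared by all dates. The holdings are $A_t=\operatorname{supp}(w_t)$.

The rule is *symmetric* if each $\Phi_t$ ignores the order of the observations in the window. It is a *moment rule* if $\Phi_t$ uses them only through their sample mean $\widehat\mu$ and covariance $\widehat\Sigma$. The cardinality-constrained rule of CDQY is a moment rule. So is their $\ell_1$ rule with target cardinality $k$.

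### 2.3 Estimation Loss and Selection Instability

Let $D(A,A')=|A\triangle A'|/|A\cup A'|$ be the Jaccard distance, with $D(\emptyset,\emptyset)=0$. The worst-case estimation loss and selection instability of a rule are
$$\mathcal L=\sup_{\mathcal P}\sup_{t\ge T}\mathbb E\big[\theta_k^*-\theta(w_t)\big],\qquad
\mathcal I=\sup_{\mathcal P}\limsup_{n\to\infty}\frac1n\sum_{t=T}^{T+n-1}\mathbb E\,D(A_t,A_{t+1}).$$
The second quantity is the population version of the diagnostic in Section 6.1.2 of CDQY.

The *stability–estimation frontier* $\mathcal I_{\rm all}(\varepsilon)$ is the infimum of $\mathcal I$ over rules with memory $T$ and $\mathcal L\le\varepsilon$. The frontiers $\mathcal I_{\rm sym}(\varepsilon)$ and $\mathcal I_{\rm mom}(\varepsilon)$ restrict the infimum to symmetric rules and to moment rules.

## 3 The Frontier

Below, $c_0$ is a small numerical constant and $C_0$ is a large one. All constants implicit in $\asymp$ are numerical.

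### 3.1 Estimation Risk

We first locate the end of the frontier.

**Proposition 1 (Least attainable loss).** *Every rule with memory $T$ satisfies $\mathcal L\ge c\min\{1,\sqrt{d/T}\}$.*

Proposition 2 gives a matching upper bound. Over $\mathcal P$, the rate in Theorem 1 of CDQY can therefore be improved only by replacing $\log N$ with $\log(eN/k)$.

### 3.2 Rules Based on Window Moments

**Theorem 1 (Frontier for moment rules).** *If $C_0\sqrt{d/T}\le\varepsilon\le c_0$, then*
$$\mathcal I_{\rm mom}(\varepsilon)\asymp\frac{k\log(eN/k)}{\varepsilon T}.$$
*Moreover,*
$$\frac{c}{\sqrt{\log(e+\varepsilon^2T/d)}}\cdot\frac{d}{\varepsilon T}\ \le\ \mathcal I_{\rm sym}(\varepsilon)\ \le\ \frac{Cd}{\varepsilon T}.$$

For moment rules, the product of loss and instability along the frontier is of order $d/T$. Reducing rotation by a large factor thus raises the worst-case loss by a comparable factor. At $\varepsilon\asymp\sqrt{d/T}$ the logarithm is bounded. Robust estimation, bagging and other symmetric procedures then cannot improve on the order $\sqrt{d/T}$ of instability.

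### 3.3 General Rules and Reproducible Holdings

A rule that uses the calendar can revise its holdings only twice per window. This gives instability $O(1/T)$ at the optimal order of loss. The next theorem shows when one can do better.

**Theorem 2 (Frontier for all rules).** *Suppose $C_0\sqrt{d/T}\le\varepsilon\le c_0$.*

*(a) With the infimum taken over all rules with memory $T$ and $\mathcal L\le\varepsilon$,*
$$\inf\ \sup_{\mathcal P}\sup_{t\ge T}\mathbb E\,D(A_t,A_{t+T})\asymp\min\Big\{1,\frac{d}{\varepsilon\sqrt T}\Big\}.$$

*(b) The frontier is*
$$\mathcal I_{\rm all}(\varepsilon)\asymp\frac1T\min\Big\{1,\frac{d}{\varepsilon\sqrt T}\Big\}.$$

The frontier in (b) has a flat stretch. Within the stated range, raising the tolerated loss from $\sqrt{d/T}$ to $d/\sqrt T$ does not reduce the order of instability.

**Corollary 1 (Two limits on portfolio complexity).** *Consider a sequence of triples $(N,k,T)$ with $N\ge2k$. Rules with $\mathcal L\to0$ exist if and only if $d/T\to0$. Rules with both $\mathcal L\to0$ and $\sup_{\mathcal P}\sup_t\mathbb E\,D(A_t,A_{t+T})\to0$ exist if and only if $d/\sqrt T\to0$.*

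**Remark 1 (Orders of magnitude).** One calibration in CDQY has $N=3000$, $k=10$ and $T=1260$ trading days. Then $d\approx67$, the index for performance is $\sqrt{d/T}\approx0.23$, and the index for reproducibility is $d/\sqrt T\approx1.9$. These numbers only compare the two requirements. Our constants are far too conservative to give numerical bounds at such sample sizes.

### 3.4 The Role of Correlation

All the lower bounds above are proved on one family $\mathcal P_0\subset\mathcal P$, constructed in Section 4.2. Its members have a common, known covariance matrix and satisfy
$$\mu=B\mu_f,\qquad \Sigma=BB^\top+I_N,\qquad \max_i\Sigma_{ii}\le7,$$
with at most $5d$ factors. There are no pricing errors, and $\Sigma\succeq I_N$. The lower bounds also remain valid when the loss is replaced by the selection loss $\theta_k^*-\theta_{A_t}$, that is, when an oracle supplies the weights.

Correlation is nevertheless essential. Proposition 3 below shows that, for uncorrelated assets, a moment rule achieves instability $O(d/(\sqrt k\,\varepsilon T))$.

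## 4 An Optimal Rule and a Least Favorable Market

### 4.1 Perturbed Subset Selection

Take a window of length $n$. Let $\widehat\theta(w)$ be the sample Sharpe ratio, let $\varphi(x)=x/\sqrt{1+x^2}$, and define
$$\widehat\psi(w)=\varphi(\widehat\theta(w))=\frac{n^{-1}\sum_i w^\top r_i}{\sqrt{n^{-1}\sum_i(w^\top r_i)^2}},\qquad \widehat\psi_A=\max_{\operatorname{supp}(w)\subset A}\widehat\psi(w)\in[0,1].$$
Draw independent standard Gumbel variables $\xi_A$, one for each set of $k$ assets, and keep them fixed over time. Select
$$\widehat A=\operatorname*{argmax}_{|A|=k}\big\{\beta\widehat\psi_A+\xi_A\big\},\tag{1}$$
and hold the plug-in portfolio $\widehat w$ with weights $\widehat\Sigma_{\widehat A}^{-1}\widehat\mu_{\widehat A}$ on $\widehat A$. These weights are almost surely all nonzero. The limit $\beta\to\infty$ is the cardinality-constrained rule of CDQY.

**Proposition 2 (Performance of perturbed selection).** *Let $C_0\sqrt{d/T}\le\varepsilon\le1$, $T/2\le n\le T$ and $\beta=6d/\varepsilon$. In every market in $\mathcal P$:*

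1. *The expected estimation loss of (1) is at most $\varepsilon$.*
2. *Two consecutive windows give different holdings with probability at most $Cd/(\varepsilon T)$.*
3. *Two disjoint windows give different holdings with probability at most $Cd/(\varepsilon\sqrt T)$.*

When assets are uncorrelated, the perturbation can be applied to each asset separately.

**Proposition 3 (Uncorrelated assets).** *Let $C_0\sqrt{d/T}\le\varepsilon\le1$. On the markets in $\mathcal P$ with diagonal $\Sigma$, some moment rule has loss at most $\varepsilon$ and instability at most $C\sqrt k\log(eN/k)/(\varepsilon T)$.*

### 4.2 A Market with Clustered Optimal Portfolios

Set $\ell=\lfloor\log_2(N/k)\rfloor$ and $p=k\ell$, so that $d/3\le p\le 3d/2$. Let $Q=\{\pm p^{-1/2}\}^p$. For $u,u'\in Q$, let $\rho(u,u')$ be the fraction of coordinates in which they differ, so that $\|u-u'\|^2=4\rho(u,u')$. Fix $\eta=10^{-9}$.

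**Lemma 1 (A linear system with clustered solutions).** *There are a matrix $H$ with at most $p$ rows and $\|H\|\le1$, and a vector $y$ with $\|y\|\le1$, such that:*

*(i) the set $V=\{u\in Q:Hu=y\}$ has at least $2^{p/2}$ elements;*

*(ii) any two points of $V^+=\{u\in Q:\|Hu-y\|^2\le\eta/512\}$ satisfy either $\rho\le\eta/2$ or $\rho>\eta$.*

Divide $k2^\ell$ of the assets into $k$ sectors. Label the assets of sector $i$ by pairs $(i,a)$ with $a\in\{\pm1\}^\ell$. The remaining assets have zero loadings. Define linear maps $S:\mathbb R^N\to\mathbb R^k$ and $G:\mathbb R^N\to(\mathbb R^\ell)^k=\mathbb R^p$ by
$$(Sw)_i=\sum_a w_{i,a},\qquad (Gw)_i=\ell^{-1/2}\sum_a w_{i,a}\,a .$$
For $h\in\mathbb R^p$, define the loading matrix $B$ and a vector $m_h$ by
$$B^\top w=(2Sw,\ HGw,\ Gw),\qquad m_h=(3k^{-1/2}\mathbf 1_k,\ y,\ h).$$
Returns are
$$r_t=B\big(m_h/4+\zeta_t\big)+e_t,\tag{2}$$
where $\zeta_t$ and $e_t$ are independent standard Gaussian vectors.

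Let $\mathcal P_0$ consist of the markets (2) with $\|h\|\le1$. Each row of $B$ has squared norm at most $6$, and there are at most $3p\le5d$ factors. Also $\theta^*\le\|m_h\|/4<1$.

The three groups of factors have separate roles. The sector factors reward holding one asset per sector. The second group rewards labels that together solve $Hu=y$. The last group carries the unknown premium $h$, which decides among the solutions.

To state this precisely, associate with each set $A$ the point $u(A)=p^{-1/2}(a_1,\ldots,a_k)\in Q$. Here $a_i=a$ if $(i,a)$ is the only asset of $A$ in sector $i$, and $a_i=\mathbf 1_\ell$ otherwise. Let $W(h)=\max_{v\in V}\langle h,v\rangle$.

**Lemma 2 (Selection loss in the constructed market).** *If $\|h\|\le1$ and $|A|\le k$, then*
$$16(\theta_k^*-\theta_A)\ \ge\ W(h)-\langle h,u(A)\rangle+\tfrac1{10}\|Hu(A)-y\|^2-2\|h\|^2 .$$

A rule with small loss must therefore choose a cluster of $V^+$ that is aligned with $h$. The proofs show that such a choice must respond to sampling noise in order $p$ directions. Each change of cluster is visible in the Jaccard distance.

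## 5 Concluding Remarks

Selection instability is a necessary cost of learning a sparse portfolio from a rolling window. For moment rules, and for all rules with finite memory, we have determined its worst-case order jointly in $N$, $k$, $T$ and the tolerated loss.

The scope of the results is limited in three ways. First, the number of factors in the least favorable market grows with $k\log(eN/k)$. We make no claim for the models with a fixed number of factors that underlie Theorem 2 of CDQY. Second, the rule and its benchmark have the same budget $k$, and memory is finite. With unlimited memory, an investor in an i.i.d. market could keep her first selection forever. Third, rule (1) searches over all subsets, so it is a statistical benchmark and not a fast algorithm.

For symmetric rules, the square-root logarithmic gap in Theorem 1 remains open when $\varepsilon\gg\sqrt{d/T}$.

## References

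Anshu, A., N. P. Breuckmann and C. Nirkhe. NLTS Hamiltonians from good quantum codes. *STOC*, 2023.

Bun, M., M. Gaboardi, M. Hopkins, R. Impagliazzo, R. Lei, T. Pitassi, S. Sivakumar and J. Sorrell. Stability is stable: Connections between replicability, privacy, and adaptive generalization. *STOC*, 2023.

Bun, M., J. Ullman and S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. *STOC*, 2014.

Chen, J., G. Deng, A. Quaini and M. Yuan. The estimation–efficiency frontier in sparse portfolios. Working paper, January 2026.

Davidson, K. R. and S. J. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

Gamarnik, D. The overlap gap property: A topological barrier to optimizing over random structures. *Proceedings of the National Academy of Sciences*, 118(41), 2021.

Hopkins, M., R. Impagliazzo, D. Kane, S. Liu and C. Ye. Replicability in high dimensional statistics. *FOCS*, 2024.

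Hopkins, M., R. Impagliazzo and C. Ye. Approximate replicability in learning. Preprint, 2025.

Impagliazzo, R., R. Lei, T. Pitassi and J. Sorrell. Reproducibility in learning. *STOC*, 2022.

Kalai, A. and S. Vempala. Efficient algorithms for online decision problems. *Journal of Computer and System Sciences*, 71(3):291–307, 2005.

McSherry, F. and K. Talwar. Mechanism design via differential privacy. *FOCS*, 2007.

Moulton, R. and Y. Jiang. Maximally consistent sampling and the Jaccard index of probability distributions. *ICDM*, 2018.

*Reproducibility in feature selection: Fundamental limits and how bagging helps.* arXiv:2612.31638, 2026.

Sipser, M. and D. A. Spielman. Expander codes. *IEEE Transactions on Information Theory*, 42(6):1710–1722, 1996.

Xu, H., C. Caramanis and S. Mannor. Sparse algorithms are not stable: A no-free-lunch theorem. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 34(1):187–193, 2012.

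## A Notation

The symbols $c$ and $C$ denote positive numerical constants that may change between occurrences. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. We write $x_+=\max(x,0)$, and $\mathbb B_\tau$ for the centered closed ball of radius $\tau$ in $\mathbb R^p$. The proofs use five standard facts.

**(F1)** (Gaussian concentration.) A $K$-Lipschitz function of a standard Gaussian vector exceeds its mean by more than $x$ with probability at most $e^{-x^2/(2K^2)}$.

**(F2)** Let $\bar Z$ and $\widehat\Gamma$ be the sample mean and covariance of $n$ independent $\mathcal N(0,I_q)$ vectors, and let $\delta=(\sqrt q+x)/\sqrt n$. With probability at least $1-3e^{-x^2/2}$, we have $\|\bar Z\|\le\delta$ and $\|\widehat\Gamma-I\|\le2\delta+2\delta^2$. This follows from (F1) and Theorem II.13 of Davidson and Szarek (2001).

**(F3)** (Sauer–Shelah.) A subset of the $p$-dimensional cube with more than $\sum_{i\le j}\binom pi$ points realizes all sign patterns on some set of $j+1$ coordinates.

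**(F4)** (Brunn–Minkowski.) For nonempty compact $K,K'\subset\mathbb R^p$, $\operatorname{vol}(K+K')^{1/p}\ge\operatorname{vol}(K)^{1/p}+\operatorname{vol}(K')^{1/p}$.

**(F5)** (Donsker–Varadhan.) $\mathbb E_Pf\le\mathrm{KL}(P\|P')+\log\mathbb E_{P'}e^f$.

## B Proofs

### B.1 The market

*Proof of Lemma 1.* If $p<1/\eta$, take $H=0$ and $y=0$. Distinct points of $Q$ then satisfy $\rho>\eta$.

Otherwise, let $p'$ be the least multiple of $128$ that is at least $p$. Draw eight independent uniform partitions of $[p']$ into groups of size $128$. Fix $J\subset[p]$ of size $j$, with $1\le j\le\eta p$. Reveal the group of each element of $J$ in each partition, in $8j$ steps.

Call a step a repeat if the element joins a group that already contains a revealed element. Given the past, this has probability at most $128j/(p'-j)\le256j/p$. The probability that some $J$ of size $j$ has at least $2j$ repeats is therefore at most
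$$(ep/j)^j\,2^{8j}\,(256j/p)^{2j}=(256^3e\,j/p)^j\le4^{-j}.$$
These bounds sum to less than one. Hence we can fix partitions for which every such $J$ meets at least $6j$ groups. There are $8j$ incidences, so at least $4j$ groups meet $J$ exactly once.

Let $H$ be $1/32$ times the incidence matrix of the $p'/16$ groups against $[p]$. The incidence matrix has row sums at most $128$ and column sums $8$, so $\|H\|\le1$. Each coordinate of $Hu$ takes at most $129$ values on $Q$, and $129^{p'/16}\le2^{p/2}$. The pigeonhole principle gives $y$ satisfying (i), and $\|y\|\le1$ because $y\in HQ$.

For (ii), suppose $0<\rho(u,u')\le\eta$, and let $J$ be the set of coordinates where $u$ and $u'$ differ. The groups that meet $J$ once give
$$\|H(u-u')\|^2\ge4|J|\cdot\frac{4}{32^2p}=\frac{\rho(u,u')}{64}.$$
If $u,u'\in V^+$, the left side is at most $\eta/128$. Hence $\rho(u,u')\le\eta/2$. □

*Proof of Lemma 2.* We have
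$$16\theta_A^2=\max_{\operatorname{supp}(w)\subset A}U(w),\qquad U(w):=2m_h^\top B^\top w-\|B^\top w\|^2-\|w\|^2 .$$
Weight on assets outside the sectors only lowers $U$, so set it to zero. Write $w=x/\sqrt k$, $b_i=(Sx)_i$ and $z_i=(Gx)_i$. Then
$$U(w)=\frac1k\sum_{i=1}^kg_i+\|y\|^2-\|HGw-y\|^2+2\langle h,Gw\rangle,$$
where
$$g_i=12b_i-4b_i^2-\sum_ax_{i,a}^2-\|z_i\|^2 .$$
For $v\in V$, let $x$ be the indicator of the $k$ assets whose labels spell $v$. Then every $g_i$ equals $6$ and $Gw=v$. Therefore
$$16\theta_k^{*2}\ge6+\|y\|^2+2W(h).\tag{3}$$

Now fix $A$, put $u=u(A)$, and let $n_i$ be the number of its assets in sector $i$. With $\Delta_i=z_i-a_i/\sqrt\ell$, we claim that
$$g_i\le6+4(n_i-1)-\tfrac12\|\Delta_i\|^2 .$$

- If $n_i=0$, then $g_i=0$ and $\|\Delta_i\|=1$.
- If $n_i=1$, then $g_i=6-6(b_i-1)^2$ and $\|\Delta_i\|=|b_i-1|$.
- If $n_i\ge2$, then $g_i\le9-\|z_i\|^2$ and $\frac12\|\Delta_i\|^2\le1+\|z_i\|^2$.

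The claim holds in each case. Let $\Delta=Gw-u=k^{-1/2}(\Delta_1,\ldots,\Delta_k)$. Since $\sum_in_i\le k$, we obtain $k^{-1}\sum_ig_i\le6-\frac12\|\Delta\|^2$. Because $\|H\|\le1$, we also have
$$\|HGw-y\|^2\ge\tfrac15\|Hu-y\|^2-\tfrac14\|\Delta\|^2,\qquad 2\langle h,\Delta\rangle\le\tfrac14\|\Delta\|^2+4\|h\|^2 .$$
Combining these bounds,
$$16\theta_A^2\le6+\|y\|^2+2\langle h,u\rangle-\tfrac15\|Hu-y\|^2+4\|h\|^2 .$$
Subtract this from (3), and use $\theta_k^{*2}-\theta_A^2\le2(\theta_k^*-\theta_A)$. □

### B.2 Lower bounds

Fix a rule with $\mathbb E_h[\theta_k^*-\theta_{A_t}]\le\varepsilon$ for all $t$ and all $\|h\|\le1$, where $0<\varepsilon\le c_0$. This condition follows from $\mathcal L\le\varepsilon$, because $\theta(w_t)\le\theta_{A_t}$. Put $\tau=10^4\varepsilon$. By the choice of $c_0$, we may assume that $\tau$ is smaller than any given numerical constant.

Write $\overline{\mathbb E}$ and $\overline{\mathbb P}$ for averages in which $h$ is uniform on $\mathbb B_\tau$. By the reverse Fatou lemma,
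$$\mathcal I\ge\limsup_{n\to\infty}\frac1n\sum_{t=T}^{T+n-1}\overline{\mathbb E}\,D(A_t,A_{t+1}).\tag{4}$$

**Lemma 3 (From holdings to clusters).** *There are vectors $s_t\in Q\cup\{0\}$, each a function of $A_t$ and of one independent random variable $R$ shared by all dates, with the following properties.*

*(i) For all $h,t,t'$, $\ \mathbb P_h(s_t\ne s_{t'})\le(8/\eta)\,\mathbb E_hD(A_t,A_{t'})$.*

*(ii) The average of $\mathbb E_h\langle h,s_t\rangle$ is at least $\tau/40$, both for $h$ uniform on $\mathbb B_\tau$ and for $h$ uniform on its boundary.*

*(iii) Let $Z_i$ be the last $p$ coordinates of $\zeta_i$, and let $\bar Z$ be their mean over the window ending at $t$. Then*
$$\overline{\mathbb E}\langle s_t,\bar Z\rangle\ge\frac{p}{10\tau T}.$$

*Proof.* By Lemma 1(ii), the relation $\rho\le\eta/2$ is an equivalence relation on $V^+$. Call its classes clusters. Distinct clusters are more than $\eta$ apart, so any point of $Q$ is within $\eta/2$ of at most one cluster. Choose a representative of each cluster, and let $R$ be uniform on $[0,\eta/2]$.

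Put $u_t=u(A_t)$. If some cluster is within $\rho$-distance $R$ of $u_t$, let $s_t$ be its representative. Otherwise let $s_t=0$.

*Step 1 (stability).* At most two clusters are within $\eta/2$ of $u_t$ or $u_{t'}$. If $s_t\ne s_{t'}$, then $R$ lies between the distances from one of these clusters to $u_t$ and to $u_{t'}$. Given the holdings, this has probability at most $4\rho(u_t,u_{t'})/\eta$. Part (i) follows from
$$\rho(u_t,u_{t'})\le|A_t\triangle A_{t'}|/k\le2D(A_t,A_{t'}).$$

*Step 2 (accuracy).* For $\|h\|\le\tau$, Lemma 2 gives
$$\mathbb E_h\langle h,u_t\rangle\ge W(h)-16\varepsilon-2\tau^2,\qquad \mathbb E_h\|Hu_t-y\|^2\le50\tau .$$
By Markov's inequality, $\mathbb P_h(u_t\notin V^+)\le25600\tau/\eta$. Also $\|s_t-u_t\|\le2\sqrt\eta+\mathbf 1\{u_t\notin V^+\}$. For small $\tau$ it follows that
$$\mathbb E_h\langle h,s_t\rangle\ge W(h)-\tau/100 .$$

Since $\sum_{i\le p/10}\binom pi\le2^{0.47p}<|V|$, fact (F3) gives a set $J$ of at least $p/10$ coordinates on which $V$ realizes all signs. Choose $v\in V$, as a function of the signs of $h_J$ only, to match those signs. Let $h$ be uniform on a centered sphere. The coordinates outside $J$ contribute zero to $\mathbb E\langle h,v\rangle$, and $\mathbb E|h_1|\ge\|h\|\sqrt{2/(\pi p)}$. Hence $\mathbb EW(h)\ge\|h\|/13$. On the ball, $\mathbb E\|h\|\ge\tau/2$. Part (ii) follows because $1/26-1/100>1/40$.

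*Step 3 (response to noise).* The map $g(h)=\mathbb E_hs_t$ is smooth on $\mathbb R^p$, because $s_t$ is a bounded function of Gaussian variables whose means are affine in $h$. Differentiating the density of the factors in (2) gives
$$\operatorname{div}g(h)=\frac T4\,\mathbb E_h\langle s_t,\bar Z\rangle .$$
By the divergence theorem, the average of $\operatorname{div}g$ over $\mathbb B_\tau$ equals $p/\tau^2$ times the boundary average of $\langle h,g(h)\rangle$. By (ii), this is at least $p/(40\tau)$. This proves (iii). □

*Proof of Proposition 1.* Suppose $\mathcal L\le\varepsilon\le c_0$. Since $\|s_t\|\le1$ and $\mathbb E\|\bar Z\|\le\sqrt{p/T}$, Lemma 3(iii) gives
$$\tau\ge\tfrac1{10}\sqrt{p/T}.\tag{5}$$
Thus $\mathcal L\ge\min\{c_0,10^{-5}\sqrt{p/T}\}$, and $p\ge d/3$. □

*Proof of the lower bounds in Theorem 1.* Fix $t$, and label the observations in its window $1,\ldots,T$. Let $X=\langle s_t,Z_1\rangle$. By (5), $T\ge2p$.

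Observation $1$ leaves the window at date $t+1$. So, given $h$, the vector $s_{t+1}$ is independent of $Z_1$. Every bounded odd function $f$ therefore has $\mathbb E_hf(\langle s_{t+1},Z_1\rangle)=0$, and so
$$\overline{\mathbb E}f(X)\le2\|f\|_\infty\,\overline{\mathbb P}(s_t\ne s_{t+1}).\tag{6}$$

*Step 1 (moment rules).* Let $\widehat\Gamma$ be the sample covariance of $Z_1,\ldots,Z_T$. Put $b=\langle s_t,\bar Z\rangle$ and $\sigma^2=s_t^\top\widehat\Gamma s_t$.

Stack the shocks $(\zeta_i,e_i)$ as the rows of a matrix. Multiply it on the left by an independent Haar-distributed orthogonal matrix that fixes $\mathbf 1_T$. This preserves the law of the shocks and leaves all window means and covariances unchanged. In particular, it leaves $(s_t,b,\sigma)$ unchanged.

Consequently $X$ has the law of $b+\sigma Y$, where $Y$ is independent of $(b,\sigma)$ and is $\sqrt T$ times the first coordinate of a uniform unit vector in $\mathbf 1_T^\perp$. The variable $Y$ is symmetric and $\mathbb EY^2=1$.

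Let $\chi(x)=\mathbb E\cos(xY)$. This function is $1$-Lipschitz, with $|\chi|\le1$ and $\chi(1)\ge1/2$. Symmetry of $Y$ gives $\overline{\mathbb E}\sin X=\overline{\mathbb E}[\chi(\sigma)\sin b]$. Moreover,
$$|\chi(\sigma)\sin b-\chi(1)b|\le b^2+|b|\,|\sigma-1|\le\|\bar Z\|^2+\|\bar Z\|\,\|\widehat\Gamma-I\| .$$
The last step uses $b=0$ when $s_t=0$, and $|\sigma-1|\le|\sigma^2-1|$ when $\|s_t\|=1$. By (F2), the right side has expectation at most $Cp/T$. Lemma 3(iii) and (6) with $f=\sin$ now give, for small $\tau$,
$$2\,\overline{\mathbb P}(s_t\ne s_{t+1})\ge\frac{p}{20\tau T}-\frac{Cp}{T}\ge\frac{p}{40\tau T}.$$
Lemma 3(i) and (4) yield $\mathcal I\ge cd/(\varepsilon T)$.

*Step 2 (symmetric rules).* Given $h$, the pairs $(s_t,Z_i)$, $i\le T$, have a common law. Thus $\overline{\mathbb E}X\ge p/(10\tau T)$. Since the $Z_i$ are independent, the mutual information given $h$ satisfies
$$T\,I(s_t;Z_1)\le I(s_t;Z_1,\ldots,Z_T)\le\log(2^p+1)\le2p .$$

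Let $f$ truncate its argument to $[-\lambda,\lambda]$. Under the product of the laws of $s_t$ and $Z_1$, and given $s_t$, the variable $X$ is standard normal or zero. The normal density satisfies $\phi(x+\lambda)\le e^{-\lambda^2/2}\phi(x)$ for $x\ge0$. Under the product law, for $0<\alpha\le1$,
$$\mathbb Ee^{\alpha(X-f(X))}=\mathbb E\cosh\big(\alpha(|X|-\lambda)_+\big)\le1+e^{-\lambda^2/2}(e^{\alpha^2/2}-1)\le1+\alpha^2e^{-\lambda^2/2}.$$
By (F5),
$$\overline{\mathbb E}[X-f(X)]\le\frac{2p}{\alpha T}+\alpha e^{-\lambda^2/2}.$$
Take $\alpha=80\tau$ and $\lambda^2=2\log(e+3200\tau^2T/p)$. Each term on the right is then at most $p/(40\tau T)$. Inequality (6) gives
$$\overline{\mathbb P}(s_t\ne s_{t+1})\ge\frac{p}{40\lambda\tau T}.$$
Finally, $\lambda^2\le C\log(e+\varepsilon^2T/d)$. Lemma 3(i) and (4) complete the proof. □

*Proof of the lower bounds in Theorem 2.* Fix $t$ and condition on $\omega=(\xi,R)$. For $h\in\mathbb R^p$, let
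$$\pi_h(s)=\mathbb P_h(s_t=s\mid\omega),\qquad \varrho(h)=1-\max_s\pi_h(s).$$
The windows ending at $t$ and $t+T$ are independent, so $\mathbb P_h(s_t\ne s_{t+T}\mid\omega)\ge\varrho(h)$. Let $\bar\varrho$ be the average of $\varrho$ over $\mathbb B_\tau$.

*Step 1 (cells).* Define the disjoint compact cells $K_s=\{h\in\mathbb B_\tau:\pi_h(s)\ge3/4\}$. Let $v_s=\operatorname{vol}(K_s)/\operatorname{vol}(\mathbb B_\tau)$. Outside the cells $\varrho>1/4$, so
$$v_{\rm out}:=1-\sum_sv_s\le4\bar\varrho .$$
Let $\kappa=1/12800$. Call a cell small if $v_s\le(1+\kappa)^{-p}$, and large otherwise. Let $v_{\rm small}$ be the total relative volume of the small cells.

*Step 2 (small cells).* By Pinsker's inequality, $|\pi_h(s)-\pi_{h'}(s)|\le\sqrt T\|h-h'\|/8$. Put $x=\min\{1,1/(\tau\sqrt T)\}$. On $K_s+\mathbb B_{x\tau}$ we have $\pi_h(s)\ge5/8$. These enlarged cells are therefore disjoint, and they lie in $\mathbb B_{(1+x)\tau}$. By (F4),
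$$\sum_{s:\,v_s>0}v_s\left(\frac{1+xv_s^{-1/p}}{1+x}\right)^p\le1 .$$
The factor multiplying $v_s$ is always at least $1$. For a small cell it is at least $1+\kappa px/2$. Hence $v_{\rm small}\le2v_{\rm out}/(\kappa px)$.

*Step 3 (large cells).* There are at most $e^{\kappa p}$ large cells. Let $M(h)$ be the maximum of $\langle h,s\rangle$ over their labels $s$, with $M=0$ if there are none. For $h$ uniform on $\mathbb B_\tau$, each $\langle h,s\rangle$ is centered and sub-Gaussian with variance proxy $\tau^2/p$. The average of $M$ is thus at most $\tau\sqrt{2\kappa}=\tau/80$.

On a large cell, $\mathbb E_h[\langle h,s_t\rangle\mid\omega]\le M(h)+2\tau\varrho(h)$. Elsewhere the same quantity is at most $M(h)+2\tau$. Its average over $\mathbb B_\tau$ is therefore at most
$$\frac\tau{80}+2\tau(\bar\varrho+v_{\rm out}+v_{\rm small})\le\frac\tau{80}+2\tau\bar\varrho\Big(5+\frac8{\kappa px}\Big).$$

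*Step 4 (conclusion).* Average over $\omega$ and compare with Lemma 3(ii). This gives
$$\overline{\mathbb P}(s_t\ne s_{t+T})\ge\mathbb E\bar\varrho\ge c\min\{1,px\}\ge c\min\Big\{1,\frac d{\varepsilon\sqrt T}\Big\}.$$
Lemma 3(i) proves the lower bound in (a). For (b), a union bound and Lemma 3(i) give, for every $t$,
$$\overline{\mathbb P}(s_t\ne s_{t+T})\le\frac8\eta\sum_{i=t}^{t+T-1}\overline{\mathbb E}\,D(A_i,A_{i+1}).$$
Now apply (4). □

### B.3 Upper bounds

For a window of length $n\in[T/2,T]$, let $\mathcal E$ be the supremum of
$$\max\big\{|w^\top(\widehat\mu-\mu)|,\ |w^\top(\widehat\Sigma-\Sigma)w|\big\}$$
over $k$-sparse $w$ with $w^\top\Sigma w=1$. The assumptions imply $n\ge C_0^2d/2$. Apply (F2) to the whitened returns on each of the $\binom Nk\le e^d$ supports. A union bound gives
$$\mathbb E\,\mathcal E\le C\sqrt{d/n},\qquad \mathbb P(\mathcal E>1/2)\le3e^{-cn}.\tag{7}$$
Since $\theta^*\le1$, on the event $\mathcal E\le1/2$ every nonzero $k$-sparse $w$ satisfies
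$$|\widehat\theta(w)-\theta(w)|\le3\mathcal E.\tag{8}$$

*Proof of Proposition 2.* Write $F_A=\beta\widehat\psi_A$. Given the data, $\widehat A$ has law $\pi(A)\propto e^{F_A}$.

*Step 1 (loss).* The gap $\max_AF_A-\sum_A\pi(A)F_A$ is at most the entropy of $\pi$, and hence at most $d$. The function $\varphi$ is $1$-Lipschitz and has derivative at least $1/3$ on $[-1,1]$. By (7) and (8),
$$\mathbb E[\theta_k^*-\theta(\widehat w)]\le3d/\beta+C\sqrt{d/n}\le\varepsilon .$$

*Step 2 (coupling).* We use a calculation of Moulton and Jiang (2018). Let $\widehat A$ and $\widehat A'$ be the selections for two fixed score vectors $F$ and $F'$ with the same seed. The variables $e^{-\xi_A}$ are independent standard exponentials. Hence
$$\mathbb P(\widehat A=\widehat A'=A)=\Big(\sum_{A'}\max\{e^{F_{A'}-F_A},e^{F'_{A'}-F'_A}\}\Big)^{-1}\ge\frac{\min(e^{F_A},e^{F'_A})}{\sum_{A'}\max(e^{F_{A'}},e^{F'_{A'}})}.$$
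Summing over $A$,
$$\mathbb P(\widehat A\ne\widehat A')\le\frac{\sum_A|e^{F_A}-e^{F'_A}|}{\sum_A\max(e^{F_A},e^{F'_A})}.$$
With $\pi'(A)\propto e^{F'_A}$, this has two consequences:
$$\mathbb P(\widehat A\ne\widehat A')\le\sum_A\pi(A)(F_A-F'_A)_++\sum_A\pi'(A)(F'_A-F_A)_+,\tag{9}$$
$$\mathbb P(\widehat A\ne\widehat A')\le\sum_A\pi'(A)\,|e^{F_A-F'_A}-1| .\tag{10}$$

*Step 3 (consecutive windows).* Let the windows be $(r_1,\ldots,r_n)$ and $(r_2,\ldots,r_{n+1})$, and let primes refer to the second. We claim that
$$\mathbb E|\widehat\psi(w)-\widehat\psi'(w)|\le C/n\tag{11}$$
for any nonzero $k$-sparse $w$ computed from the moments of the first window and an independent seed.

Scale $w$ so that $x_i=w^\top r_i$ satisfies $n^{-1}\sum_{i\le n}x_i^2=1$. The mean of the $x_i$ in the first window is then $\widehat\psi(w)$. Their mean in the second window is $\widehat\psi'(w)\sqrt q$, where $q=1+(x_{n+1}^2-x_1^2)/n$. Since $|\widehat\psi'|\le1$ and $|\sqrt q-1|\le|q-1|$,
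$$|\widehat\psi(w)-\widehat\psi'(w)|\le\frac{|x_1|+|x_{n+1}|+x_1^2+x_{n+1}^2}{n}.$$
Symmetry gives $\mathbb Ex_1^2=1$. On $\{\mathcal E\le1/2\}$, the conditional mean of $x_{n+1}^2$ given the first window and the seed is at most
$$2w^\top\Sigma w\le4w^\top\widehat\Sigma w\le4 .$$
The complementary event contributes at most $6e^{-cn}$ to (11). This proves the claim.

Exchanging $r_1$ and $r_{n+1}$ shows that the two sums in (9) have equal expectations. Also $\widehat\psi_{\widehat A}=\widehat\psi(\widehat w)$ and $\widehat\psi'_{\widehat A}\ge\widehat\psi'(\widehat w)$. Therefore
$$\mathbb P(\widehat A\ne\widehat A')\le2\beta\,\mathbb E\big(\widehat\psi(\widehat w)-\widehat\psi'(\widehat w)\big)_+\le C\beta/n .$$

*Step 4 (disjoint windows).* We may assume $\beta\le\sqrt n$, since otherwise the claim is trivial. Fix $A$, and let $\mathbf X$ be the $n\times k$ matrix with rows $(\Sigma_A^{-1/2}r_{i,A})^\top$. Then
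$$\widehat\psi_A=\max_{\|z\|=1}\frac{\mathbf 1_n^\top\mathbf Xz}{\sqrt n\,\|\mathbf Xz\|}.$$
On the set of matrices with least singular value at least $\sqrt n/2$, this function is $4/\sqrt n$-Lipschitz in the Frobenius norm. The matrix $\mathbf X$ lies in that set when $\mathcal E\le1/2$.

Extend the function to all matrices, keeping its Lipschitz constant and its range $[0,1]$. Let $\psi_A^0$ be the mean of the extension. By (F1), (7) and $|\widehat\psi_A-\psi_A^0|\le1$,
$$\mathbb P(|\widehat\psi_A-\psi_A^0|>x)\le5e^{-cnx^2}\qquad\text{for all }x\ge0 .$$
It follows that $\mathbb E|e^{\beta(\widehat\psi_A-\psi_A^0)}-1|\le C\beta/\sqrt n$.

Apply (10) with the deterministic scores $F'_A=\beta\psi_A^0$. With probability at least $1-C\beta/\sqrt n$, the selection from a window equals a set that depends only on the seed and the market. A union bound over the two windows completes the proof. □

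*Proof of the upper bounds in Theorems 1 and 2.* Rule (1) with $n=T$ is a moment rule. Proposition 2 gives the upper bounds in Theorem 1 and Theorem 2(a).

For Theorem 2(b), let $n=\lceil T/2\rceil$. At date $t$, apply (1) to the $n$ observations ending at $n\lfloor t/n\rfloor$. This rule has memory $2n-1\le T$ and loss at most $\varepsilon$. Its holdings can change only once every $n$ dates. Each revision changes them with probability at most $\min\{1,Cd/(\varepsilon\sqrt T)\}$. □

*Proof of Corollary 1.* The first equivalence follows from Propositions 1 and 2. If $d/\sqrt T\to0$, apply Theorem 2(a) with $\varepsilon=(d/\sqrt T)^{1/2}$. Conversely, $\mathcal L\to0$ forces $d/T\to0$, so Theorem 2(a) eventually applies with $\varepsilon=c_0$. Vanishing Jaccard distance then forces $d/\sqrt T\to0$. □

*Proof of Proposition 3.* Let $\xi_1,\ldots,\xi_N$ be independent standard exponentials, and let $F_i=\beta\widehat\psi_{\{i\}}$. Hold the plug-in portfolio on the set $A$ of the $k$ largest values of $F_i+\xi_i$.

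*Step 1 (loss).* Write $\vartheta_i=\theta_{\{i\}}$, so that $\theta_A^2=\sum_{i\in A}\vartheta_i^2$. Let $\delta_i=\widehat\psi_{\{i\}}-\varphi(\vartheta_i)$. Fact (F2) in dimension one, the bound (8) for a single asset, and $|\delta_i|\le1$ give $\mathbb P(|\delta_i|>x)\le Ce^{-cTx^2}$.

Let $A^*$ be an optimal set of size $k$. Pair each $j\in A^*\setminus A$ with a distinct $i\in A\setminus A^*$. Each pair satisfies
$$(\vartheta_j-\vartheta_i)_+\le3(|\delta_i|+|\delta_j|+\xi_i/\beta).$$
Let $\|z\|_{(k)}$ be the Euclidean norm of the $k$ largest entries of $z$ in absolute value. The triangle inequality gives
$$\theta_k^*-\theta_A\le6\|\delta\|_{(k)}+3\|\xi\|_{(k)}/\beta .$$

For any $a\ge0$ we have $\|z\|_{(k)}\le a\sqrt k+\|(|z|-a)_+\|$. Take $a=C\sqrt{\log(eN/k)/T}$ for $\delta$, and $a=\log(N/k)$ for $\xi$. Integrating the tails gives
$$\mathbb E\|\delta\|_{(k)}\le C\sqrt{d/T},\qquad \mathbb E\|\xi\|_{(k)}\le C\sqrt k\log(eN/k).$$
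By (7) and (8), the expected allocation loss is at most $C\sqrt{d/T}$. The total loss is therefore at most $\varepsilon$ when $\beta=C_1\sqrt k\log(eN/k)/\varepsilon$, for a large numerical constant $C_1$.

*Step 2 (instability).* Let $F'$ be the scores in the next window. Let $A''$ be the selection made with the scores $\min(F_i,F'_i)$. Condition on the data and on $(\xi_j)_{j\ne i}$.

Asset $i$ belongs to $A$ exactly when $\xi_i$ exceeds some threshold $a$. It can belong to $A\setminus A''$ only if $a<\xi_i\le a+(F_i-F'_i)_+$. The exponential law has hazard rate at most one, so
$$\mathbb E|A\setminus A''|\le\mathbb E\sum_{i\in A}(F_i-F_i')_+\le Ck\beta/T .$$
The last step applies (11) to a single asset drawn uniformly from $A$.

By symmetry, the same bound holds for the next selection $A'$. Finally,
$$D(A,A')\le\frac{2}{k}\big(|A\setminus A''|+|A'\setminus A''|\big),$$
so $\mathbb E\,D(A,A')\le C\beta/T$. □
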